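# How Fast Must an Environment Forget? Learnability and Minimax Regret in Reinforcement Learning with Infinite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent interacts, without resets, with an unknown environment whose responses depend on the entire past. Events more than $n$ steps old change the law of the next percept by at most $v_n$ in total variation. We show that sublinear regret is possible if and only if $\sum_n\prod_{k<n}(1-v_k)=\infty$, and we determine the minimax regret for all regularly decaying $v$. If every percept has probability bounded away from zero, the boundary of learnability moves from order $1/n$ to order $1/\sqrt n$. In that case the minimax regret for $v_n\asymp n^{-\alpha}$ is of order $T/(\log T)^\alpha$ for every $\alpha>1/2$. One model-free agent, which does not know $v$, attains all the upper bounds.

**Keywords.** Reinforcement learning, infinite memory, minimax regret, chains with complete connections.

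## 1 Introduction

A user or an opponent may react to events from long ago, although less and less as they recede. An agent facing such an environment usually keeps a window of recent history and treats it as a state. Each prediction is then only slightly wrong. But weak influences of the remote past can sustain themselves, so that one early mistake is never forgiven. We ask how fast the influence of the past must decay for learning to be possible, and what learning then costs.

**Learning with memory.** Farias, Moallemi, Van Roy and Weissman [FMVW10] construct an agent that attains the optimal average reward when the memory is finite and unknown, provided this optimum does not depend on the starting state. Their work leaves open the case of infinite memory, as well as the rate of convergence.

Other results cover infinite memory under structural assumptions. Finite hidden state spaces are treated in [EKM05], and finite-window Q-learning under filter stability in [KY23]. The regret bound of [DVZ22] holds in general environments, but has a linear term that measures the distortion of the agent's state. Ryabko and Hutter [RH08] show that optimistic exploration succeeds in any countable class of environments that allow recovery from mistakes at sublinear cost. We use the same principle. Our classes are uncountable, however, and the possibility of recovery is what has to be decided.

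**Processes without actions.** The corresponding passive question is whether a chain with complete connections has a unique stationary law. Conditions of the form $\sum_n\prod_{k<n}(1-v_k)=\infty$ suffice [Har55, Ber87]. For positive kernels, square-summable variations suffice [JÖ03], and so does a small multiple of $n^{-1/2}$ [BCJÖ23]. Counterexamples with slower decay are given in [BK93, BHS18]. For summable $v$, the Markov approximation of order $m$ has error $O(v_m)$ [FG02]. Approximation and mixing bounds in non-summable regimes appear in [GLT13, GT22].

**What's new.** We give a necessary and sufficient condition on $v$ for learnability, and matching upper and lower bounds on the regret. For positive kernels we locate the threshold up to a constant factor, and again find the minimax regret. To our knowledge, neither the thresholds nor the rates were known for the learning problem.

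The main technical step is a stability bound for optimal control. For positive kernels, cutting the memory at length $m$ costs only $O(v_m)$ reward per step whenever $\sum_n v_n/\sqrt n<\infty$. Bounds for passive chains do not give this, because an optimal policy need not depend continuously on the past.

**Contents.** Sections 2 and 3 define the problem and the agent. Section 4 states the theorems and explains them informally, and Section 5 gives examples. The lower bounds are proved in Section 6, and Section 7 discusses what remains open. The upper bounds are proved in the appendix.

## 2 Notation and Definitions

**Pasts and distributions.** The sets $\mathcal A$ of actions and $\mathcal X$ of percepts are finite, and both contain $0$ and $1$. A percept $x$ carries a known reward $r(x)\in[0,1]$, with $r(0)=0$ and $r(1)=1$. A *past* $h$ is a left-infinite sequence over $\mathcal Z=\mathcal A\times\mathcal X$, and $hax$ is its extension by one step. We write $h\sim_n h'$ if the last $n$ steps agree.

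Total variation distance is written $\|p-p'\|$, so that $|\mathbf E_pf-\mathbf E_{p'}f|\le\|p-p'\|(\max f-\min f)$. Logarithms are natural unless a base is given, and $n\wedge m=\min\{n,m\}$.

**Agents and environments.** An *environment* is a kernel $\nu(\cdot|h,a)$ together with an initial past $h_1$. At step $t=1,2,\dots$ the agent chooses $a_t$, possibly at random, and receives $x_t\sim\nu(\cdot|h_t,a_t)$. Then $h_{t+1}=h_ta_tx_t$. The agent knows neither $\nu$ nor $h_1$. Its *regret* is
$$R_T=\max_\pi\mathbf E^\pi\sum_{t\le T}r(x_t)-\mathbf E\sum_{t\le T}r(x_t),$$
where the maximum is over all history-dependent policies in the same environment.

**Discounted values.** For real $H\ge1$ put $\gamma=1-1/H$. Let $V_H\in[0,H]$ be the unique bounded solution of
$$V_H(h)=\max_a\sum_x\nu(x|h,a)\,[\,r(x)+\gamma V_H(hax)\,].$$
A maximizing action is called *greedy*. Set $\overline g_H=\sup_hV_H(h)/H$ and $\underline g_H=\inf_hV_H(h)/H$. A superscript $q$ means that a kernel $q$ replaces $\nu$.

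## 3 Setup

Throughout, $1>v_0\ge v_1\ge\dots>0$, $v_n\to0$, and $0<\delta<1/|\mathcal X|$.

**Definition 1 (fading memory).** The class $\mathcal E(v)$ consists of all environments such that
$$\|\nu(\cdot|h,a)-\nu(\cdot|h',a)\|\le v_n\quad\text{for all }a,\ n\ge0\text{ and }h\sim_nh'.$$
The *noisy* class $\mathcal E_\delta(v)$ consists of those that also satisfy $\nu(x|h,a)\ge\delta$ everywhere.

**Definition 2 (learnability).** A class $\mathcal C$ is *learnable* if some agent has $R_T=o(T)$ in each of its environments. Its *minimax regret* $\mathcal R_T(\mathcal C)$ is the infimum over agents of $\sup_{\mathcal C}R_T$.

Call $v$ *regular* if $v_{2n}\ge\kappa v_n$ for some $\kappa>0$ and all $n$. Every polynomial rate is regular. Define
$$\omega_n=\prod_{k<n}(1-v_k),\qquad M(m)=\sum_{n\ge0}\prod_{k<n}(1-v_{k\wedge m})=\sum_{n<m}\omega_n+\frac{\omega_m}{v_m}.$$
The function $M$ is nondecreasing. For regular $v$,
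$$M(2m)\le\sum_{n<m}\omega_n+\omega_m/v_{2m}\le M(m)/\kappa.$$

**The window agent.** We use a form of delayed Q-learning [SLW+06] on a growing window. Epoch $k\ge0$ consists of the $n=2^k$ steps $2^k,\dots,2^{k+1}-1$. Its parameters are
$$m_k=\lfloor\tfrac14\log_{|\mathcal Z|}n\rfloor,\quad H_k=n^{1/8},\quad N=\lceil\sqrt n\rceil,\quad b=H_k\sqrt{(\log n)/N},$$
and $\gamma=1-1/H_k$. The state $s_t$ consists of the last $m_k$ steps. At the start of the epoch all values $Q(s,a)$ equal $H_k$, and each pair $(s,a)$ has an empty batch. At each step the agent does the following.

1. It plays an action $a_t$ maximizing $Q(s_t,\cdot)$.
2. It adds the target $r(x_t)+\gamma\max_aQ(s_{t+1},a)$ to the batch of $(s_t,a_t)$.
3. If this batch now holds $N$ targets, with mean $y$, it replaces $Q(s_t,a_t)$ by $\min\{Q(s_t,a_t),\,y+b\}$ and empties the batch.

## 4 Main Results

All positive statements below hold for the window agent. Constants in $\asymp$ may depend on $v$, $\delta$ and the alphabets.

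**Theorem 3 (general environments).** The class $\mathcal E(v)$ is learnable if and only if $\sum_n\omega_n=\infty$. If $v$ is regular, then
$$\mathcal R_T(\mathcal E(v))\asymp T/M(\lceil\log T\rceil).$$

The agent learns to do as well as is possible when an adversary chooses the past outside its window. To bound the damage, we couple the true and the adversarial environment. After $n$ steps of agreement they separate with probability at most $v_{n\wedge m}$, so they disagree at most about once in $M(m)$ steps. Windows much longer than $\log T$ cannot be explored by any agent.

In noisy environments, much slower decay can be tolerated.

**Theorem 4 (noisy environments: the rate).** If $v$ is regular and $\sum_{n\ge1}v_n/\sqrt n<\infty$, then
$$\mathcal R_T(\mathcal E_\delta(v))\asymp T\,v_{\lceil\log T\rceil}.$$

Step-by-step coupling is too weak here. Perturbing one step by $\eta$ costs $\eta$ times the oscillation of the value over the next percept. We show that the *average* oscillation along a greedy trajectory is bounded, uniformly in the horizon. To do so we split the value into differences of values at dyadic horizons. Each difference has small drift, hence small variance per step. Since every percept has probability at least $\delta$, it also has small oscillation.

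**Theorem 5 (noisy environments: the threshold).**

(i) If $\limsup_n\sqrt n\,v_n<2\sqrt\delta$, then $\mathcal E_\delta(v)$ is learnable.

(ii) If $\liminf_n\sqrt n\,v_n>10^4$ and $|\mathcal X|\ge4$, then it is not learnable.

For (ii) we build an environment that remembers a single wrong action forever. A bias of order $n^{-1/2}$ lets each time scale send a noisy message to the scale below. The signal-to-noise ratio is the same at all scales, so plain copying would lose the stored bit. We let each message make only a small correction instead. Erasing the bit at a high scale then takes a large deviation of the noise.

## 5 Examples

Suppose that $\nu(x|h,a)$ is proportional to $\exp\sum_{k\ge1}\phi_k(x,a,z_{-k})$, where $z_{-k}$ is the step taken $k$ steps ago and $|\phi_k|\le Ck^{-1-\alpha}$. This environment is noisy, with $v_n=O(n^{-\alpha})$. For $\alpha>1/2$ the window agent has regret $O(T/(\log T)^\alpha)$, however large $C$ is.

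If $v_n=c/n$ for large $n$, then $\omega_n\asymp n^{-c}$. We obtain the following orders of minimax regret, where the last entry assumes $|\mathcal X|\ge4$.

| $v_n$ for large $n$ | $\mathcal E(v)$ | $\mathcal E_\delta(v)$ |
|---|---|---|
| $n^{-\alpha}$, $\alpha>1$ | $T/(\log T)^\alpha$ | $T/(\log T)^\alpha$ |
| $c/n$, $c<1$ | $T/(\log T)^{1-c}$ | $T/\log T$ |
| $1/n$ | $T/\log\log T$ | $T/\log T$ |
| $c/n$, $c>1$ | $T$ | $T/\log T$ |
| $n^{-\alpha}$, $1/2<\alpha<1$ | $T$ | $T/(\log T)^\alpha$ |
| $n^{-\alpha}$, $0<\alpha<1/2$ | $T$ | $T$ |

## 6 Necessity of the Conditions

The *age* of a past is the number of percepts after its last percept $1$, or $\infty$ if there is none. For regular $v$, the number $1/v_m$ is at most polynomial in $m$. The next proposition therefore gives the lower bounds on the rates in Theorems 3 and 4.

**Proposition 6 (a hidden password).** Let $m=\lceil3\log_2T\rceil$. For all large $T$,
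$$\mathcal R_T(\mathcal E(v))\ge\frac{T-m-1/v_m}{M(m)}-2,\qquad\mathcal R_T(\mathcal E_\delta(v))\ge v_m(T-m)-1.$$

*Proof.* Draw $w\in\{0,1\}^m$ uniformly. Call a past *open* if its last $m$ actions form a cyclic rotation of $w$. The initial past consists of zeros.

The first environment emits only $0$ and $1$. At age $n<m$ it emits $1$ with probability $v_n$. At any other age this probability is $v_m$ if the past is open, and $0$ otherwise. The kernel depends only on the last $m$ steps. If $h\sim_nh'$ with $n<m$, the two laws either coincide or both give $1$ a probability in $[0,v_n]$. So the environment lies in $\mathcal E(v)$.

Playing $w$ periodically produces a first $1$ within expected time $m+1/v_m$. The later ones form a renewal process with mean gap $M(m)$. By Wald's identity the expected reward is at least $(T-m-1/v_m)/M(m)-1$.

The second environment emits uniform percepts, except that after an open past it moves mass $v_m$ from $0$ to $1$. It lies in $\mathcal E_\delta(v)$ for large $T$. Playing $w$ periodically gains at least $v_m(T-m)$ over uniform percepts.

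Until an open past occurs, each environment behaves like a null environment that does not involve $w$ (all zeros, or uniform percepts). Any agent thus meets an open past with probability at most $Tm2^{-m}$. Averaged over $w$, it gains at most $T^2m2^{-m}\le1$ over the null environment. ∎

**Proposition 7 (a trap).** If $\sum_n\omega_n<\infty$, there are two environments in $\mathcal E(v)$ such that every agent has linear regret in one of them.

*Proof.* For $\theta\in\{0,1\}$, let $\nu_\theta$ emit $1$ with probability $v_n$ if the age is $n<\infty$ and the action accompanying the last $1$ was $\theta$. In all remaining cases it emits $0$. The initial past ends with $(\theta,1)$. Membership in $\mathcal E(v)$ follows as above.

Under the constant action $\theta$, the ones form a renewal process with mean gap $\sum_n\omega_n$. Drive this policy and the agent by the same uniform random variables. Their percepts agree up to the first $1$ that accompanies a wrong action, and after it the agent earns nothing. For some $\theta$ this happens at step 1 with probability at least $v_0/2$. Hence $\liminf R_T/T\ge v_0/(2\sum_n\omega_n)$. ∎

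**Proposition 8 (a noisy trap).** Under the assumptions of Theorem 5(ii), there are two environments in $\mathcal E_\delta(v)$ such that every agent has linear regret in one of them.

Storing a bit in a hierarchy of scales goes back to [BK93, BHS18]. Subtracting stronger signals before decoding a weaker one is the successive cancellation of [Cov72].

*Proof.* Fix $\theta\in\{0,1\}$ and a large integer $J$. For levels $j\ge J$ put
$$n_j=16^j,\qquad\beta_j=120\cdot4^{-j},\qquad u_j=12/\sqrt j,\qquad\ell_j=\lceil\sqrt j\rceil.$$
Choose two percepts other than $0,1$. Let $x^{(j)}$ denote the first for even $j$ and the second for odd $j$. With $e_x$ the unit mass at $x$, define
$$f_j(x)=\mathbf 1[x=x^{(j)}]-1/|\mathcal X|,\qquad d_j=e_{x^{(j)}}-r(x^{(j)})e_1-(1-r(x^{(j)}))e_0.$$
Adding a multiple of $d_j$ to a distribution changes neither its mass nor its expected reward. We write $i\equiv j$ for levels of equal parity and $\operatorname{cl}$ for clipping to $[-1,1]$, and we set $\operatorname{sgn}0=0$.

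*Construction.* We define numbers $Y_j(t)$ and messages $\sigma_j(t)$ as fixed functions of the past $h_t$. Set $Y_{J-1}=1$ and
$$\sigma_j(t)=\operatorname{cl}\Big(\frac{Y_{j+1}(t')-Y_{j-1}(t')}{u_j}+\frac13\operatorname{sgn}Y_{j+1}(t')\Big),\qquad t'=t-32n_j.$$
If one of the last $33n_j$ actions differs from $\theta$, set $Y_j(t)=-1$. Otherwise set
$$Y_j(t)=\operatorname{cl}\Big(\frac1{n_j}\sum_{s=t-n_j}^{t-1}\Big[Y_{j-1}(s-32n_j)+\frac{u_j}{\beta_j}\Big(f_j(x_s)-\sum_{i<j,\ i\equiv j}\beta_i\sigma_i(s)\Big)\Big]\Big).$$
This involves only those $Y_i$ with $i<j$, so the definition is not circular. The law of $x_t$ is
$$\text{uniform}+\sum_{j\ge J}\beta_j\sigma_j(t)\,d_j+16^{-J}\operatorname{sgn}Y_{2J}(t)\,(e_1-e_0).\tag{1}$$
For large $J$, all these probabilities are at least $\delta$.

By induction, $Y_j$ depends on the last $36n_j$ steps, so $\sigma_j$ depends on the last $625n_j$ steps. If two pasts agree on $n$ steps, their laws (1) therefore differ by at most
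$$2\sum_{j:\,625n_j>n}\beta_j+2\cdot16^{-J}\,\mathbf 1[36n_{2J}>n]\le\frac{8012}{\sqrt n}.$$
This is at most $v_n$ beyond some $n$ that does not depend on $J$. The finitely many smaller $n$ are handled by increasing $J$, since (1) then approaches the uniform law. So the kernel belongs to $\mathcal E_\delta(v)$.

*The initial past.* All its actions are $\theta$. We choose its percepts so that, in every interval of length $L$, the symbol $x^{(j)}$ occurs $Lp_j$ times up to an error of $2$, where
$$p_j=1/|\mathcal X|+\tfrac13\sum_{i\equiv j}\beta_i<\tfrac12.$$
For this, spread one symbol evenly over the even times and the other over the odd times, and fill the rest with $0$.

Then $Y_j(t)=1$ and $\sigma_j(t)=1/3$ for all $t\le1$. Indeed, if $Y_i=1$ at these times for all $i<j$, the expression clipped in $Y_j(t)$ is at least $1+u_j(\frac13-\frac2{\beta_jn_j})\ge1$.

*Two cases.* In case $+$, every action is $\theta$, and we put $X_j=Y_j$. In case $-$, we condition on $a_1\ne\theta$, allow arbitrary later actions, put $X_j=-Y_j$, and consider $X_j(t)$ only for $t\ge2$. We claim that in both cases, for large $J$,
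$$\mathbf P(X_{2J}(t^*)>0)\ge0.9\quad\text{for every }t^*\ge2.\tag{2}$$

*The noise.* Let $\xi_j(s)=f_j(x_s)-\sum_{i\equiv j}\beta_i\sigma_i(s)$. For $s\ge2$ these are martingale differences with conditional range of length $1$. Their sum over any interval of times $s\le1$ is at most $3$ in absolute value.

The *cell* $c=(j,k)$ consists of the points $(j,t)$ with $kn_j\le t<(k+1)n_j$. Put $I_c=[(k-1)n_j,(k+1)n_j)$ and
$$Z_c=n_j^{-1/2}\max_I\Big|\sum_{s\in I}\xi_j(s)\Big|,$$
where $I$ ranges over subintervals of $I_c\cap[2,\infty)$. Conditionally on everything before $I_c$, the maximal Azuma–Hoeffding inequality gives $\mathbf P(Z_c\ge z)\le2e^{-z^2/4}$. Hence $\mathbf Ee^{Z_c}\le1+4e\sqrt\pi<21$, again conditionally.

A *move* leads from $(j,t)$ to $(j\pm1,t')$, where $t-33n_j\le t'<t-32n_j$. Moves from a given cell reach at most $34$ cells. If a move leads from $c$ to $c'$, then $I_{c'}$ lies entirely before $I_c$, because
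$$I_c\subset(t-2n_j,\infty),\qquad I_{c'}\subset(-\infty,t-16n_j).$$
Consider chains of at most $\ell$ cells, linked by moves and starting at a given cell. Each extends to a chain of exactly $\ell$ cells. So the probability that some such chain has $\sum Z_c>8\ell$ is at most $(34\cdot21e^{-8})^\ell\le e^{-\ell}$.

Call $(j,t)$ *near* if $j\ge2J$ and $t^*-3\ell_jn_j\le t\le t^*$. Except with probability $\sum_{j\ge2J}(3\ell_j+1)e^{-\ell_j}\le0.1$, every chain of at most $\ell_j$ cells that starts at the cell of a near point $(j,t)$ has $\sum Z_c\le8\ell_j$. Assume this event.

*One move.* Suppose that $X_j(t)<1$. Then $Y_j(t)$ is given by the averaging formula, and clipping has not decreased $X_j(t)$. In case $-$, we also have $t-33n_j\ge2$. The bracket in the formula equals
$$Y_{j-1}(s-32n_j)+u_j\sigma_j(s)+\frac{u_j}{\beta_j}\Big(\xi_j(s)+\sum_{i>j,\ i\equiv j}\beta_i\sigma_i(s)\Big).$$
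Now $\sum_{i>j,\,i\equiv j}\beta_i=\beta_j/15$, and $y+u\operatorname{cl}((y'-y)/u)\ge\min\{y+u,y'\}$. Both $\operatorname{cl}$ and $\operatorname{sgn}$ are odd. Hence, with $c$ the cell of $(j,t)$, some time $t'$ allowed in a move satisfies
$$X_j(t)\ge\min\Big\{X_{j-1}(t')+u_j,\ X_{j+1}(t')+\frac{u_j}3\operatorname{sgn}X_{j+1}(t')\Big\}-u_j\Big(\frac1{15}+\frac{Z_c}{120}+4^{-j}\Big).\tag{3}$$

*Induction.* We show by induction on $t$ that $X_j(t)>0$ at all near points. In case $+$ this holds for $t\le1$, and in case $-$ it holds for $t=2$.

From a near point $(j,t)$, follow moves that attain the minimum in (3). Stop on reaching the value $1$, or after $\ell_j$ moves. Let $k$ be the number of moves and $X_{\rm end}$ the final value. All visited levels $i$ are at least $J$ and satisfy $u_i=u_j(1+O(j^{-1/2}))$.

Suppose that a move reaches a level $i$ higher than all previous ones. Its time is at least
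$$t^*-3\ell_jn_j-33\ell_jn_{i-1}\ge t^*-3\ell_in_i,$$
so the new point is near. By the induction hypothesis the sign in (3) is positive. In units of the current $u$, such a move gains $1/3$. A downward move gains $1$. Any other upward move loses at most $1/3$, and there are no more of these than downward moves. The average gain is therefore at least $1/3$, and
$$X_j(t)\ge X_{\rm end}+u_j\Big(\frac k3-\frac k{15}-\frac{\ell_j}{15}\Big)-O(j^{-1/2}).$$
If $X_{\rm end}=1$, the right side is at least $1-\frac{12}{15}-O(j^{-1/2})$. Otherwise $k=\ell_j$, and it is at least $-1+\frac{12}5-O(j^{-1/2})$. Both are positive for large $J$, which proves (2).

*Regret.* Let $\bar r$ be the mean reward of a uniform percept. By (1) and (2), the constant action $\theta$ earns at least $\bar r+0.8\cdot16^{-J}$ in expectation at each step $t\ge2$. For some $\theta$, the agent has $a_1\ne\theta$ with probability at least $1/2$. It then earns at most $\bar r+0.1\cdot16^{-J}$ in expectation at each such step. ∎

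## 7 Discussion

**Summary.** The decay of memory alone determines whether optimal behaviour can be learned. In general the critical decay is $1/n$, with critical constant $1$. In noisy environments it has order $1/\sqrt n$. Q-learning on a logarithmic window is minimax optimal, up to constants, for all classes covered by the rate statements of Theorems 3 and 4.

**Outlook.** We have not determined the critical constant in Theorem 5, or the regret at the scale $n^{-1/2}$ below it. The noisy trap uses four percepts, and we do not know whether fewer suffice. For exponentially decaying $v$, our upper bounds give regret $O(T^{1-c})$ for some $c>0$, but we have not identified the best exponent.

## A Proofs of the Upper Bounds

### A.1 Reduction to an approximation problem

**Lemma 9 (discounted values).** As $H$ grows, $\underline g_H$ is nondecreasing and $\overline g_H$ is nonincreasing. From any past, any policy earns at most $\ell\,\overline g_H+H$ in expectation over $\ell$ steps.

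*Proof.* For $H\ge H_0$ put $\phi=V_{H_0}+(H-H_0)\underline g_{H_0}$. We have $(1/H_0-1/H)V_{H_0}\ge(1-H_0/H)\underline g_{H_0}$, so the Bellman operator for $H$ maps $\phi$ to a function at least $\phi$. Hence $V_H\ge\phi\ge H\underline g_{H_0}$. The argument for $\overline g_H$ reverses the inequalities. For the last claim, sum $\mathbf Er(x_t)\le\overline g_H+\mathbf E[V_H(h_t)-V_H(h_{t+1})]$. ∎

Denote the two limits by $\underline g\le\overline g$. Let $P_m(h,a)$ be the closed convex hull of $\{\nu(\cdot|h',a):h'\sim_mh\}$. A kernel $q$ is an *$m$-approximation* if $q(\cdot|h,a)\in P_m(h,a)$ everywhere. Put
$$\rho(m,H)=\sup_q\,(\overline g_H-\underline g^q_H)\in[0,1],$$
where $q$ ranges over the $m$-approximations. By Lemma 9, $\rho$ is nonincreasing in $H$.

**Lemma 10 (the window agent).** In every environment,
$$R_T\le\sum_{k\le\log_2T}2^k\rho(m_k,H_k)+O\big(|\mathcal A|\,T^{7/8}\sqrt{\log2T}\big).$$

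*Proof.* Fix an epoch and drop the index $k$. The set $P_m(h,a)$ depends on $h$ only through its window $s$. Consider the robust Bellman equation (cf. [Iye05])
$$Q^-(s,a)=\min_{p\in P_m(s,a)}\sum_xp(x)\,[\,r(x)+\gamma V^-(sax)\,],\qquad V^-(s)=\max_aQ^-(s,a),$$
where $sax$ is cut to length $m$. It has a unique solution, by contraction. The minimizers define an $m$-approximation $q$ with $V^q_H=V^-$.

The variable $r(x_t)+\gamma V^-(s_{t+1})$ lies in $[0,H]$ and has conditional mean at least $Q^-(s_t,a_t)$. Apply the Azuma–Hoeffding inequality to each batch, with a union bound over the $n$ possible starting times. With probability at least $1-1/n$, the mean of these variables over every completed batch is at least $Q^-(s,a)-b$. On this event, induction over the updates gives $Q\ge Q^-$ throughout the epoch.

Let $U_t(s)=\max_aQ(s,a)$ just before step $t$, and let $S=|\mathcal Z|^m\le n^{1/4}$. The following sums run over the first $\ell$ steps of the epoch.

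A value $Q(s,a)$ is constant while its batch fills. It exceeds the mean of the completed batch by at most $b$ plus the ensuing decrease. Each value decreases by at most $H$ in total, and each pair has at most one unfinished batch. Thus
$$\sum_t[\,U_t(s_t)-r(x_t)-\gamma U_t(s_{t+1})\,]\le\ell b+2S|\mathcal A|NH.$$
Telescoping also gives $\sum_t[U_t(s_{t+1})-U_t(s_t)]\le H+SH$. On the event above, $(1-\gamma)U_t\ge\underline g_H^q$, and so
$$\sum_tr(x_t)\ge\ell\,\underline g^q_H-\ell b-4S|\mathcal A|NH.$$
The last two terms are $O(|\mathcal A|n^{7/8}\sqrt{\log2n})$. The exceptional event costs at most $1$ in expectation. Compare with Lemma 9 and sum over the epochs. ∎

### A.2 Proof of Theorem 3

We apply the coupling of [Har55, BFG99] inside the Bellman equation. Let $q$ be an $m$-approximation, and put
$$w_n=v_{n\wedge m},\qquad\Delta_n=\sup_{h\sim_nh'}|V_H(h)-V^q_H(h')|.$$
If $h\sim_nh'$, then $\|\nu(\cdot|h,a)-q(\cdot|h',a)\|\le w_n$ by convexity. Coupling the two percepts maximally, for each action, gives
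$$\Delta_n\le(1-w_n)\gamma\Delta_{n+1}+w_n(1+\gamma\Delta_0).\tag{4}$$

Let $\pi_n=\prod_{k<n}(1-w_k)$, $M(m,H)=\sum_n\gamma^n\pi_n$ and $F=\sum_n\gamma^n\pi_nw_n\le1$. Iterating (4) yields $\Delta_0\le F(1+\gamma\Delta_0)$. Since $\pi_nw_n=\pi_n-\pi_{n+1}$, we have $1-\gamma F=M(m,H)/H$. Therefore
$$\rho(m,H)\le1/M(m,H).$$

If $\sum_n\omega_n=\infty$, then $M(m_k,H_k)\to\infty$ by Fatou's lemma, and Lemma 10 gives $R_T=o(T)$. The converse is Proposition 7.

For the rate, summing the geometric tail gives
$$M(m,H)\ge\gamma^m\Big(\sum_{n<m}\omega_n+\frac{\omega_m}{v_m+1/H}\Big).$$
For regular $v$, the horizon $H_k$ is exponential in $m_k$, while $1/v_{m_k}$ is at most polynomial. So $M(m_k,H_k)\ge M(m_k)/2$ for large $k$. The epochs with $2^k\le\sqrt T$ contribute $O(\sqrt T)$ in Lemma 10. All others have $m_k\asymp\log T$, and hence $M(m_k)\asymp M(\lceil\log T\rceil)$. This bounds the regret by $O(T/M(\lceil\log T\rceil))$, matching Proposition 6. ∎

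We record one consequence for later use. Take $q=\nu$, so that (4) holds with $w_n=v_n$. Replacing $\gamma$ by $1$ and rearranging gives $(1-v_n)(1+\Delta_0-\Delta_{n+1})\le1+\Delta_0-\Delta_n$. Thus, for every $H$ and $n$,
$$\sup V_H-\inf V_H\le\frac1{\omega_n}+\sup_{h\sim_nh'}[V_H(h)-V_H(h')].\tag{5}$$

### A.3 Proof of Theorem 4

Fix $\nu\in\mathcal E_\delta(v)$. Put $g=\overline g$ and
$$W_k=V_{2^k}-2^kg,\qquad D_k=1+\sup V_{2^k}-\inf V_{2^k},\qquad B_j=\sum_{k=0}^j2^{-k/2}D_k.$$
By Lemma 9, $\|W_k\|_\infty\le D_k$.

A *$K$-greedy process* is a process $h_{t+1}=h_ta_tx_t$ in which $a_t$ is greedy for $V_{2^K}$ at $h_t$, and the conditional law $p_t$ of $x_t$ gives each percept probability at least $\delta$. Its *error* at step $t$ is $\|p_t-\nu(\cdot|h_t,a_t)\|$. For a bounded function $U$ of the past, write
$$\operatorname{osc}_tU=\max_xU(h_ta_tx)-\min_xU(h_ta_tx),\qquad\partial_tU=\sum_xp_t(x)U(h_ta_tx)-U(h_t).$$
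Suppose the process starts from $h$ at time $t_0$, with errors at most $\eta_t$. Telescoping the Bellman equation, with $\gamma=1-2^{-K}$, gives
$$V_{2^K}(h)-\mathbf E\sum_{t\ge t_0}\gamma^{t-t_0}r(x_t)\le\sum_{t\ge t_0}\gamma^{t-t_0}\eta_t\,\mathbf E[1+\operatorname{osc}_tW_K].\tag{6}$$

The next lemma adapts the dyadic resolvent decomposition of Maxwell and Woodroofe [MW00] to optimal control. The additional difficulty is that different horizons have different greedy actions.

**Lemma 11 (average oscillation).** There are $c,C>0$, depending only on $\delta$, with the following property. Let $j\le K$, $n=2^j$ and $\eta\sqrt n\le c$. Consider $n$ consecutive steps of a $K$-greedy process with errors at most $\eta$. Write $\langle y\rangle=\frac1n\sum_t\mathbf Ey_t$ for the average over these steps. Then
$$\langle1+\operatorname{osc}W_K\rangle\le C\,(B_j+D_K/\sqrt n).$$

*Proof.* Telescoping gives $|\langle\partial U\rangle|\le2\|U\|_\infty/n$. The conditional variance of $U(h_{t+1})$ is at least $\frac\delta2(\operatorname{osc}_tU)^2$. It is at most $\partial_t(U^2)+2\|U\|_\infty|\partial_tU|$. Averaging, we get
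$$\langle\operatorname{osc}U\rangle^2\le\frac2\delta\,\|U\|_\infty\Big(\frac{\|U\|_\infty}n+2\langle|\partial U|\rangle\Big).\tag{7}$$

Split $W_K$ into the pieces $U_0=W_0$, $U_k=W_k-W_{k-1}$ for $1\le k\le j$, and $U_{j+1}=W_K-W_j$. Put
$$S=1+\sum_{k=0}^{j+1}\langle\operatorname{osc}U_k\rangle,\qquad L=D_K/n+\eta S.$$
Then $\langle1+\operatorname{osc}W_k\rangle\le S$ for $k\le j$ and for $k=K$.

The gap of the chosen action at horizon $2^k$ is
$$G_{k,t}=W_k(h_t)-\sum_x\nu(x|h_t,a_t)\,[\,r(x)-g+(1-2^{-k})W_k(h_ta_tx)\,]\ge0,$$
and $G_{K,t}=0$. With $\bar r_t=\sum_xp_t(x)r(x)$, this yields
$$\partial_tW_k=g-\bar r_t-G_{k,t}+e_{k,t},\qquad|e_{k,t}|\le2^{-k}D_k+\eta(1+\operatorname{osc}_tW_k).\tag{8}$$
Averaging (8) for $k=K$ gives $\langle|e_K|\rangle\le L$ and $\langle g-\bar r\rangle\le3D_K/n+\eta S$. Averaging it for $k\le j$ then shows that the actions are nearly greedy at the shorter horizons too:
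$$\langle G_k+|e_k|\rangle\le\langle g-\bar r\rangle+2\langle|e_k|\rangle+2D_k/n\le4\cdot2^{-k}D_k+3L.$$

Let $d_k=D_k+D_{k-1}$ for $1\le k\le j$, and $d_{j+1}=D_K+D_j$, so that $\|U_k\|_\infty\le d_k$. The term $g-\bar r_t$ cancels in $\partial_tU_k$. Since the gaps are nonnegative,
$$\langle|\partial U_k|\rangle\le8\cdot2^{-k}d_k+6L,\qquad1\le k\le j+1.$$
By (7), with $C_1$ depending only on $\delta$,
$$\langle\operatorname{osc}U_k\rangle\le C_1\sqrt{d_k(2^{-k}d_k+L)}\le C_1(2^{-k/2}d_k+2^{k/2}L).$$
Also $\operatorname{osc}_tU_0\le1\le B_j$. Summing over $k$ gives
$$S\le C_2\,(B_j+D_K/\sqrt n+\eta\sqrt n\,S).$$
As $S$ is finite, the choice $c=1/(2C_2)$ lets us absorb the last term. ∎

The lemma bounds oscillations in terms of the ranges $D_k$. Inequality (6) in turn bounds the ranges in terms of oscillations, and the two estimates can be combined.

**Lemma 12 (ranges).** If $\sum_nv_n/\sqrt n<\infty$, then $\sup_jB_j\le B$ for a constant $B$ depending only on $v$ and $\delta$.

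*Proof.* The numbers $b_j=2^{j/2}v_{2^j}$ are summable, by condensation. Choose $j_0$ so that $\beta=\sum_{j\ge j_0}b_j$ is at most $c$ and is as small as required below. Let $n_0=2^{j_0}$.

Let $K\ge j_0$ and $h\sim_{n_0}h'$. Number the steps from $n_0$ on, and extend both pasts by the same actions and percepts. The action is greedy at $h_t$, while the percept is drawn from $\nu(\cdot|h'_t,a_t)$. Then $h_t$ is a $K$-greedy process with errors at most $v_t$. Its expected discounted reward is at most $V_{2^K}(h')$.

Apply (6), and use Lemma 11 on the blocks $[2^j,2^{j+1})$ for $j_0\le j<K$ and $[i2^K,(i+1)2^K)$ for $i\ge1$. On the latter the discount is at most $e^{1-i}$. Together with (5), this gives
$$D_K\le C_0+C_3\sum_{j=j_0}^Kb_j\,(2^{j/2}B_K+D_K),$$
where $C_0=1+n_0+1/\omega_{n_0}$ and $C_3$ depends only on $\delta$. For $K<j_0$ the inequality holds trivially, with an empty sum.

Multiply by $2^{-K/2}$ and sum over $K\le K'$. Since $\sum_{i\ge0}2^{-i/2}<4$,
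$$B_{K'}\le4C_0+5C_3\beta B_{K'}.$$
Taking $\beta\le1/(10C_3)$ gives $B_{K'}\le8C_0$. ∎

We can now prove the stability bound
$$\rho(m,H)=O(v_m+H^{-1/2}),\tag{9}$$
uniformly over $\mathcal E_\delta(v)$. It is trivial if $v_m>c$. Otherwise let $K$ be the largest integer with $2^K\le H$ and $2^{K/2}v_m\le c$.

Play the actions that are greedy for $V_{2^K}$ in an $m$-approximation $q$. This is a $K$-greedy process with errors at most $v_m$. By (6) and Lemmas 11 and 12, applied to blocks of length $2^K$,
$$V_{2^K}(h)-V^q_{2^K}(h)\le O(2^Kv_m)\quad\text{for all }h.$$
Hence
$$\rho(m,H)\le\rho(m,2^K)\le2^{-K}D_K+O(v_m)\le2^{-K/2}B+O(v_m).$$
By the maximality of $K$, this is (9).

Insert (9) into Lemma 10 and split the epochs at $\sqrt T$, as before. For regular $v$ this gives $R_T=O(Tv_{\lceil\log T\rceil}+T^{15/16})$, and the first term dominates. Proposition 6 gives the matching lower bound. ∎

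### A.4 Proof of Theorem 5

Part (ii) is Proposition 8. For part (i) it suffices to show that $\overline g=\underline g$. Indeed, contraction gives $|V_{H_0}-V^q_{H_0}|\le H_0^2v_m$ for every $m$-approximation $q$. So for fixed $H_0$ and large $k$,
$$\rho(m_k,H_k)\le\overline g_{H_0}-\underline g_{H_0}+H_0v_{m_k}.$$
If $\overline g=\underline g$, then $\rho(m_k,H_k)\to0$ and Lemma 10 applies.

*Two laws.* Fix a large $n_0$, independently of $H>1$, and put $C_0=1+1/\omega_{n_0}$. By (5), there are pasts $h\sim_{n_0}h'$ with
$$V_H(h)\ge H\overline g_H-C_0,\qquad V_H(h')\le H\underline g_H+C_0.$$
Number the steps from $n_0$ on. Extend both pasts by the same actions and percepts, with $a_t$ greedy for $V_H$ at $h_t$. Percepts are drawn from $\nu(\cdot|h_t,a_t)$ under $\mathbf P$, and from $\nu(\cdot|h'_t,a_t)$ under $\mathbf P'$.

Let $\Lambda_t$ be the likelihood ratio of $\mathbf P'$ to $\mathbf P$ for the steps before $t$. Then $\Lambda_{t+1}=\Lambda_t(1+\zeta_t)$, where $|\zeta_t|\le v_t/\delta$. Under $\mathbf P$, the variable $\zeta_t$ has conditional mean $0$ and conditional variance at most $2v_t^2/\delta$.

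*The laws stay comparable for a long time.* For small $\varepsilon>0$ put $A=e^{\pi/(2\varepsilon)}$. Let $\psi(\lambda)=\sqrt\lambda\cos^2(\varepsilon\log\lambda)$ on $(1/A,A)$, and $\psi=0$ elsewhere. This function is continuously differentiable, and on $(1/A,A)$ it satisfies
$$\lambda^2\psi''=2\varepsilon^2\sqrt\lambda-(\tfrac14+4\varepsilon^2)\psi.$$
In particular, $\psi$ is convex on each side of some compact subinterval of $(1/A,A)$.

If the possible values of $\Lambda_{t+1}$ lie in one of these two convex regions, Jensen's inequality applies. Otherwise, for large $t$, they lie in a slightly larger compact subinterval. There $\psi$ is bounded away from zero, and Taylor's formula applies. In both cases the conditional expectation under $\mathbf P$ satisfies
$$\mathbf E_t\psi(\Lambda_{t+1})\ge\Big(1-\big(\tfrac14+4\varepsilon^2+o(1)\big)\frac{v_t^2}\delta\Big)\psi(\Lambda_t)\ge\Big(1-\frac1t\Big)\psi(\Lambda_t).$$
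The last step holds for all $t\ge n_0$ if $\varepsilon$ is small and $n_0$ is large, because $\limsup tv_t^2<4\delta$.

Let $\tau$ be the first time at which $\Lambda_t\notin(1/A,A)$. Then $\mathbf E[\psi(\Lambda_t);\tau>t]\ge(n_0-1)/(t-1)$. So $\mathbf P(\tau>t)\ge c'/t$, with $c'>0$ independent of $H$.

Write
$$[y]=\mathbf E\sum_{n_0\le t<\tau}\gamma^{t-n_0}y_t,$$
and write $[y]'$ for the same expression under $\mathbf P'$. If $y_t\ge0$ is determined before step $t$, then $[y]/A\le[y]'\le A[y]$. As $H\to\infty$, it follows that $[1]'\to\infty$. Since $v_t\to0$, also $[v]'=o([1]')$.

*Comparison of rewards.* Put $r_t=r(x_t)$. Telescope the nonpositive process $V_H(h_t)-H\overline g_H$ under $\mathbf P$, and the nonnegative process $V_H(h'_t)-H\underline g_H$ under $\mathbf P'$. The Bellman equation gives
$$[r-\overline g_H]\ge-C_0,\qquad[r-\underline g_H]'\le C_0.\tag{10}$$
Fix $H_0\le H$ and define
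$$\phi_t=\overline g_{H_0}+V_{H_0}(h_t)-\sum_x\nu(x|h_t,a_t)\,[\,r(x)+\gamma V_{H_0}(h_ta_tx)\,].$$
The Bellman equation for $H_0$, together with $V_{H_0}/H_0\le\overline g_{H_0}$, shows that $\phi_t\ge0$. Telescoping $V_{H_0}(h_t)$ under each law and using (10), we obtain
$$[\phi]\le(\overline g_{H_0}-\overline g_H)[1]+C_0+H_0,$$
$$[\phi]'\ge(\overline g_{H_0}-\underline g_H)[1]'-C_0-H_0-(1+H_0)[v]'.$$
Now use $[\phi]'\le A[\phi]$ and $[1]\le A[1]'$, divide by $[1]'$, and let $H\to\infty$. This gives
$$\overline g_{H_0}-\underline g\le A^2(\overline g_{H_0}-\overline g).$$
Letting $H_0\to\infty$ yields $\overline g=\underline g$. ∎
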